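\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\essinf}{ess\,inf}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\title{Closed-set large-deviation bounds in entropic optimal transport: a characterisation and sharp rates for bounded costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

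\begin{document}
\maketitle

\begin{abstract}
The large-deviation upper bound for entropic optimal transport holds on compact sets, and Gw\'o\'zd\'z has exhibited a cost for which it fails on a closed set. We determine all bounded continuous costs on Polish spaces for which this can happen: they are those that admit an infinite sequence of pairs with uniformly positive cross-differences. For each such cost, no fixed positive fraction of the rate is valid for all marginals, and some marginals admit no full large-deviation principle (LDP) along any sequence of temperatures. If the cost is also uniformly continuous, a Dini condition describes exactly how slowly closed sets can lose their mass when an optimal plan of finite entropy exists. For costs with finitely many values on countable discrete spaces, the worst-case excess cost at temperature \(\eps\) obeys a trichotomy: it is exponentially small, or \(o(\eps)\) and no better, or decays arbitrarily slowly. For unbounded continuous costs, the absence of such a sequence remains sufficient for the closed-set bound, but is not necessary.
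\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Throughout, \(C:X\times Y\to[0,\infty)\) is a continuous cost on a product of Polish spaces. Given probability measures \(\mu\) on \(X\) and \(\nu\) on \(Y\), put \(\Lambda:=\mu\otimes\nu\). Entropic optimal transport (EOT) at temperature \(\eps>0\) is the minimisation of
\[
\int C\,dP+\eps\,\KL(P\|\Lambda)
\]
over the couplings \(P\) of \(\mu\) and \(\nu\), where \(\KL\) is the relative entropy. We only consider marginals for which the minimum is finite, which is no restriction if \(C\) is bounded. The minimiser \(P_\eps\) is then unique.

We call \(\eps_n\downarrow0\) a \emph{cooling sequence} if \(P_{\eps_n}\) has a weak limit \(P^\star\). Every sequence decreasing to zero has such a subsequence. The limit is an optimal plan, and \(\Gamma:=\supp(P^\star)\) is \(C\)-cyclically monotone \cite[Prop.~3.2]{BGN}. Bernton, Ghosal, and Nutz (BGN) introduced the rate
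\begin{equation}\label{eq:rate}
I_\Gamma(x_1,y_1):=\sup\ \sum_{i=1}^k\bigl[C(x_i,y_i)-C(x_i,y_{\sigma(i)})\bigr],
\end{equation}
where the supremum runs over \(k\ge2\), points \((x_2,y_2),\dots,(x_k,y_k)\in\Gamma\), and permutations \(\sigma\). They proved that
\begin{equation}\label{eq:bound}
\limsup_{n\to\infty}\eps_n\log P_{\eps_n}(F)\le-\inf_F I_\Gamma
\end{equation}
for compact \(F\) \cite[Cor.~4.3]{BGN}, and asked how compactness could be relaxed.

Gw\'o\'zd\'z \cite{G1} constructed an unbounded cost and marginals for which \eqref{eq:bound} fails on a closed set and no full LDP holds. The failure comes from blocks of states whose multiplicity grows at infinity. At the end of \cite[App.~A]{G1}, it is asked which intrinsic hypotheses on \((X,Y,C)\), or on \(\Gamma\), give \eqref{eq:bound} for all closed sets. We give a sufficient hypothesis on \(\Gamma\), show that the corresponding hypothesis on \(C\) is necessary for bounded costs, and measure how severe the failure can be.

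\begin{definition}[Separated sequences]
The \emph{cross-difference} of \(z=(x,y)\) and \(z'=(x',y')\) is
\[
\Delta(z,z'):=C(x,y')+C(x',y)-C(x,y)-C(x',y').
\]
An infinite sequence \((z_n)\) in \(X\times Y\) is \emph{separated} if \(\inf_{m\ne n}\Delta(z_m,z_n)>0\).
\end{definition}

By a full LDP along \((\eps_n)\), we mean the upper bound on all closed sets and the lower bound on all open sets, at speed \(1/\eps_n\), with some lower semicontinuous rate function.

\begin{theorem}[Characterisation for bounded costs]\label{thm:char}
For a bounded continuous cost \(C\), the following are equivalent.
\begin{enumerate}
\item There is no separated sequence.
\item For all marginals and all cooling sequences, \eqref{eq:bound} holds for every closed \(F\).
\item There exists \(\kappa>0\) such that \textup{(ii)} holds with \(\kappa I_\Gamma\) in place of \(I_\Gamma\).
\item For all marginals, a full LDP holds along some sequence \(\eps_n\downarrow0\).
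\end{enumerate}
\end{theorem}

The positive direction does not need boundedness, and it only requires that \(\Gamma\) contain no separated sequence (Theorem~\ref{thm:positive}). It applies, for instance, to the soft Coulomb cost \((1+|x-y|^2)^{-1/2}\) on \(\R^d\) with arbitrary marginals. In contrast, \(1-e^{-|x-y|^2}\) and the discrete metric on \(\N\) both admit counterexamples (Corollary~\ref{cor:examples}).

The next result shows that exponential decay can be lost altogether. A \emph{modulus} is a nondecreasing function \(\omega:(0,\infty)\to(0,\infty)\) with \(\omega(0+)=0\). It is a \emph{Dini} modulus if \(\int_0^1\omega(t)\,dt/t<\infty\).

\begin{theorem}[The worst decay under finite entropy]\label{thm:dini}
Let \(C\) be bounded and uniformly continuous, and suppose that a separated sequence exists. For a modulus \(\omega\), the following are equivalent.
\begin{enumerate}
\item \(\omega\) is a Dini modulus.
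\item There exist marginals that admit an optimal plan of finite relative entropy, and a closed set \(F\), such that
\[
\inf_F I_\Gamma>0\qquad\text{and}\qquad P_\eps(F)\ge\eps\,\omega(\eps)\quad\text{for all small }\eps.
\]
\end{enumerate}
\end{theorem}

The finite-entropy condition, which also holds in \cite{G1}, makes the whole family \((P_\eps)\) converge, so \(\Gamma\) is unambiguous. As an example, the lower bound \(\eps/\log^2(1/\eps)\) is achieved for every cost in Theorem~\ref{thm:dini}, and \(\eps/\log(1/\eps)\) for none.

Without the entropy condition, the worst rate depends on the cost. We determine it for costs with finitely many values, in terms of the \emph{excess cost}
\[
S(\eps):=\int C\,dP_\eps-\min_P\int C\,dP.
\]
A finite set of pairs \((x_i,y_i)\) is a \emph{matching} if there is a number \(c\) with \(C(x_i,y_i)=c\) for all \(i\) and \(C(x_i,y_j)>c\) for all \(i\ne j\). A separated sequence is \emph{wide} if its range is \(C\)-cyclically monotone and contains arbitrarily large matchings.

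\begin{theorem}[A trichotomy]\label{thm:tri}
Let \(X\) and \(Y\) be countable and discrete, and let \(C\) take finitely many values.
\begin{enumerate}
\item If there is no separated sequence, then \(\limsup_{\eps\downarrow0}\eps\log S(\eps)<0\) for all marginals.
\item If there is a separated sequence but no wide one, then \(S(\eps)=o(\eps)\) for all marginals. For every modulus \(\omega\), some marginals satisfy \(S(\eps)\ge\eps\,\omega(\eps)\) for all small \(\eps\).
\item If there is a wide sequence, then for every modulus \(\omega\), some marginals satisfy \(S(\eps)\ge\omega(\eps)\) for all small \(\eps\).
\end{enumerate}
The lower bounds in \textup{(ii)} and \textup{(iii)} can also be achieved by \(P_\eps(F)\), for a closed set \(F\) with \(\inf_F I_\Gamma>0\) along every cooling sequence.
\end{theorem}

The costs \(\ind{m=n}\), \(\ind{m>n}\), and \(\ind{m\ne n}\) on \(\N\times\N\) fall under (i), (ii), and (iii), respectively. The second has no matching of size two. Excluding large multiplicities is therefore not enough to restore \eqref{eq:bound}.

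The marginals in our counterexamples are purely atomic, as they must be on a general Polish space. We do not characterise the unbounded costs that satisfy \eqref{eq:bound} on closed sets. Appendix~\ref{app:unbounded} shows that boundedness cannot be dropped from Theorem~\ref{thm:char}.

\subsection{Idea of the construction}

Along a suitable separated sequence, a bounded cost is close to an affine image of one of two patterns, \(\ind{m\ne n}\) or the half-graph \(\ind{m>n}\). We place almost equal marginals on the sequence and supply the small difference from one extra point. This forces every coupling to link the extra point to all others, and these links keep \(I_\Gamma\) bounded below on the expensive pairs.

For the first pattern, light atoms leave the diagonal for entropic reasons, which is the mechanism of \cite{G1}. For the half-graph, the mechanism is a long cycle. Mass can pass forwards through \(L\) groups of atoms at no cost and return by a single jump of cost one. The entropic gain is proportional to \(L\), so it outweighs the cost once \(L\) is a large multiple of \(1/\eps\).

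Section~\ref{sec:upper} contains the general upper bounds. Section~\ref{sec:counter} gives the construction and proves Theorems~\ref{thm:char} and~\ref{thm:dini}, and Section~\ref{sec:tri} proves Theorem~\ref{thm:tri}. The example with an unbounded cost and two technical lemmas are in the appendices.

\subsection{Related works}

Exponential tightness, the usual route from compact to closed sets, is unavailable when a marginal has noncompact support; see \cite[Rem.~4.2(b)]{NW} and \cite{G1}. Accordingly, the full LDPs in \cite{Kato,NN} assume compact supports. The tail criteria of \cite{G1} apply without compactness, but they are conditions on the family \((P_\eps)\) itself. Nutz and Wiesel proved compactness of the Schr\"odinger potentials for integrable costs, and derived bounds on all measurable sets when the spaces are compact \cite[Thm.~1.1, Prop.~4.1]{NW}. Our Lemma~\ref{lem:potentials} adapts their compactness argument. The new step in Theorem~\ref{thm:positive} is a one-sided uniform convergence of the potentials on noncompact spaces. We work with cooling sequences because \((P_\eps)\) need not converge \cite{G2}.

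On finite spaces, \(S(\eps)\) is exponentially small \cite{CSM,Weed}. Theorem~\ref{thm:tri} identifies the infinite matrices with finitely many values for which this persists. On \(\R^d\), the excess cost has order \(\eps\) under nondegeneracy, entropy, and moment or support assumptions \cite{MS}; see \cite{CPT} for rates for the entropic value.

The cross-difference is a standard object in optimal transport \cite{McCann}, and the half-graph is the pattern excluded by Grothendieck's double-limit condition \cite{Gro}. The form of Theorem~\ref{thm:tri} was suggested by the classification of universal learning rates in \cite{BHMHY,HX}. In particular, separated and wide sequences are analogues of the eluder and VC-eluder sequences of Hanneke and Xu \cite{HX}. No result from learning theory is used in the proofs.

\section{Upper bounds without exponential tightness}\label{sec:upper}

\subsection{Potentials and cyclical invariance}

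By \cite[Prop.~A.1]{BGN}, there are real-valued measurable functions \(f_\eps,g_\eps\) such that
\begin{equation}\label{eq:density}
\rho_\eps:=\frac{dP_\eps}{d\Lambda}=e^{-R_\eps/\eps},\qquad R_\eps(x,y):=C(x,y)-f_\eps(x)-g_\eps(y).
\end{equation}
For atoms \(x_i\) of \(\mu\), atoms \(y_i\) of \(\nu\), and a permutation \(\sigma\), this gives the cyclical invariance
\begin{equation}\label{eq:cyc}
\prod_iP_\eps(x_i,y_i)=\exp\Bigl(\frac1\eps\sum_i\bigl[C(x_i,y_{\sigma(i)})-C(x_i,y_i)\bigr]\Bigr)\prod_iP_\eps(x_i,y_{\sigma(i)}).
\end{equation}
We also have \(\rho_\eps(z)\rho_\eps(z')=e^{\Delta(z,z')/\eps}\rho_\eps(x,y')\rho_\eps(x',y)\). Integrating in \(z'\) against \(\Lambda\), we obtain
\begin{equation}\label{eq:sup}
\rho_\eps\le e^{D/\eps}\quad\Lambda\text{-a.e.}\qquad\text{whenever }\Delta\le D\text{ on }(\supp\Lambda)^2.
\end{equation}
Along a cooling sequence, we write \(P_n,\rho_n,f_n,g_n,R_n\) for the objects at temperature \(\eps_n\). The next lemma is proved in Appendix~\ref{app:potentials}.

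\begin{lemma}[Limiting potentials]\label{lem:potentials}
Every cooling sequence has a subsequence along which, for a suitable choice of additive constants, \(f_n\) and \(g_n\) converge in measure to real-valued Borel functions \(f\) and \(g\). The function \(R(x,y):=C(x,y)-f(x)-g(y)\) vanishes \(P^\star\)-a.e., and there are Borel sets \(X_0,Y_0\) of full measure with
\[
R\ge I_\Gamma\ge0\qquad\text{on }X_0\times Y_0.
\]
If \(C\) is bounded, then \(f_n,g_n,f,g\) are essentially bounded.
\end{lemma}

\subsection{A criterion on the limiting support}

\begin{theorem}[Upper bound on Borel sets]\label{thm:positive}
Let \(C\) be continuous, possibly unbounded, and let \((\eps_n)\) be a cooling sequence for which \(\Gamma\) contains no separated sequence. Then \eqref{eq:bound} holds for every Borel set \(F\), and a full LDP holds along a subsequence.
\end{theorem}

\begin{proof}
Pass to a subsequence as in Lemma~\ref{lem:potentials}. This loses nothing in \eqref{eq:bound}, since we may first select a subsequence that attains the upper limit. Fix \(\eta>0\) and set
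\[
\pi(x):=\nu\{y:R(x,y)\le\eta\}.
\]
We claim that \(\pi\) is essentially bounded away from zero. If not, the sets
\[
A_1:=X,\qquad A_n:=\Bigl\{\pi\le4^{-n}\min_{m<n}\mu(A_m)\Bigr\}\quad(n\ge2)
\]
all have positive measure. Draw independent points \(z_n=(x_n,y_n)\) with laws \(P^\star(\,\cdot\mid A_n\times Y)\). The law of \(y_m\) is at most \(\nu/\mu(A_m)\). Hence, for \(m<n\), the event \(R(x_n,y_m)\le\eta\) has probability at most \(4^{-n}\). As \(\sum_n(n-1)4^{-n}<1\), with positive probability none of these events occurs. Almost surely, every \(z_n\) lies in \(\Gamma\cap(X_0\times Y_0)\) and satisfies \(R(z_n)=0\). Some realisation therefore has
\[
\Delta(z_m,z_n)=R(x_m,y_n)+R(x_n,y_m)>\eta\qquad(m<n).
\]
This is a separated sequence in \(\Gamma\), and the claim follows.

Let \(q>0\) satisfy \(\pi\ge2q\) a.e. For large \(n\), we have \(\nu\{g_n<g-\eta\}\le q\), so that
\[
1=\int e^{-R_n(x,y)/\eps_n}\,\nu(dy)\ge q\exp\Bigl(\frac{f_n(x)-f(x)-2\eta}{\eps_n}\Bigr)\qquad\text{for a.e. }x.
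\]
Thus \(f_n\le f+3\eta\) a.e.\ for large \(n\). The same argument applies to \(g_n\). Since \(\eta\) is arbitrary, there are numbers \(\eta_n\to0\) such that, for large \(n\),
\begin{equation}\label{eq:uniform}
\rho_n\le e^{-(R-\eta_n)/\eps_n}\qquad\Lambda\text{-a.e.}
\end{equation}
We deduce that, for every Borel set \(F\),
\begin{equation}\label{eq:essinf}
\lim_{n\to\infty}\eps_n\log P_n(F)=-\essinf_F R,
\end{equation}
with the essential infimum taken with respect to \(\Lambda\). Indeed, \eqref{eq:uniform} gives the upper bound. For the lower bound, let \(t>\essinf_FR\). Since \(R_n\to R\) in measure, \(\liminf_n\Lambda(F\cap\{R_n<t\})>0\), and \(\rho_n\ge e^{-t/\eps_n}\) on these sets.

Now \eqref{eq:bound} follows from \(R\ge I_\Gamma\) a.e. For the LDP, define \(I(z):=\sup_U\essinf_UR\), where \(U\) runs over the open neighbourhoods of \(z\). This function is lower semicontinuous, and \(\inf_OI\ge\essinf_OR\) for open \(O\). Using a countable base, we also see that \(I\le R\) a.e. These two inequalities turn \eqref{eq:essinf} into a full LDP with rate \(I\).
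\end{proof}

\subsection{An integral bound}

\begin{proposition}[Bounds through the excess cost]\label{prop:integral}
Let \(C\) be bounded.
\begin{enumerate}
\item If \(\Gamma\) arises from any cooling sequence, then \(P_\eps(F)\inf_FI_\Gamma\le S(\eps)\) for every nonempty Borel set \(F\) and every \(\eps>0\).
\item If some optimal plan \(Q\) has finite relative entropy, then \(P_\eps\) converges weakly as \(\eps\downarrow0\), and \(\int_0^\infty S(\eps)\,\eps^{-2}\,d\eps\le\KL(Q\|\Lambda)\).
\end{enumerate}
\end{proposition}

\begin{proof}
Since \(f,g\) are bounded and \(R=0\) \(P^\star\)-a.e., we have
\begin{equation}\label{eq:SR}
S(\eps)=\int R\,dP_\eps\ge\int I_\Gamma\,dP_\eps,
\end{equation}
which gives (i). The convergence in (ii) is standard \cite[Rem.~3.3]{BGN}: the entropy of \(P_\eps\) is at most that of any optimal plan, so every cluster point is the unique optimal plan of least entropy. Finally,
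\[
t\longmapsto\min_P\Bigl\{t\int C\,d(P-Q)+\KL(P\|\Lambda)\Bigr\}
\]
is concave on \((0,\infty)\), takes values in \([0,\KL(Q\|\Lambda)]\), and has the supergradient \(S(1/t)\) at \(t\). We integrate its derivative and substitute \(t=1/\eps\).
\end{proof}

\section{Counterexamples for bounded costs}\label{sec:counter}

In this section, \(C\) is bounded and admits a separated sequence. The statements to be proved are unaffected by exchanging \(X\) and \(Y\), by adding a constant to \(C\), and by multiplying \(C\) by a positive constant. The last operation rescales \(\eps\), \(S\), and \(I_\Gamma\), and it preserves the class of Dini moduli. We refer to these operations as \emph{normalisations}.

\subsection{Reduction to two patterns}

\begin{lemma}[Normal form]\label{lem:normal}
Let \(0<\theta\le1/100\). After a normalisation, there is a separated sequence \((x_n,y_n)_{n\ge0}\) such that \(c(m,n):=C(x_m,y_n)\) satisfies
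\begin{equation}\label{eq:pattern}
|c(m,n)-c^0(m,n)|\le\theta\,2^{-\min\{m,n\}}\qquad(m,n\ge0),
\end{equation}
and one of the following holds.
\begin{enumerate}
\item[\textup{(M)}] \(c^0(m,n)=\ind{m\ne n}\), and \((x_n)\) has no convergent subsequence.
\item[\textup{(H)}] \(c^0(m,n)=\ind{m>n}\), and at least one of \((x_n)\), \((y_n)\) has no convergent subsequence.
\end{enumerate}
If \(C\) is uniformly continuous, then \((x_n)\) has no convergent subsequence in either case.
\end{lemma}

\begin{proof}
Start from any separated sequence. By continuity of \(\Delta\), none of its subsequences converges. We may thus assume that one of the two coordinate sequences has no convergent subsequence. By a diagonal argument, we may also assume that the limits
\begin{equation}\label{eq:limits}
\alpha:=\lim_m\lim_nC(x_m,y_n),\qquad
\beta:=\lim_nC(x_n,y_n),\qquad
\gamma:=\lim_m\lim_nC(x_n,y_m)
\end{equation}
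exist. Separation gives \(\alpha+\gamma>2\beta\). Given any positive numbers \(\tau_m\), we can thin the sequence recursively so that \(C(x_m,y_n)\), \(C(x_m,y_m)\), and \(C(x_n,y_m)\) are within \(\tau_m\) of \(\alpha\), \(\beta\), and \(\gamma\), respectively, whenever \(m<n\).

If \(\alpha=\gamma\), the cost \((C-\beta)/(\alpha-\beta)\) has the pattern \(\ind{m\ne n}\). This pattern is symmetric, so exchanging \(X\) and \(Y\) if necessary gives (M). Otherwise, we exchange \(X\) and \(Y\) if necessary to have \(\alpha<\gamma\). Then the cost \((C-\alpha)/(\gamma-\alpha)\) satisfies (H) along the pairs \((x_{2n},y_{2n+1})\). In both cases, \eqref{eq:pattern} gives cross-differences of at least \(1-4\theta\). The last assertion follows from \(\Delta(z,z')\le2\sup_y|C(x,y)-C(x',y)|\).
\end{proof}

\subsection{The marginals and the BGN rate}

In a separated sequence, the \(x_n\) are distinct and so are the \(y_n\). Given positive weights \((p_k)_{k\ge1}\) with sum one, we define
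\begin{equation}\label{eq:marginals}
\mu:=\Bigl(\sum_{k\ge1}2^{-k}p_k\Bigr)\delta_{x_0}+\sum_{k\ge1}(1-2^{-k})p_k\,\delta_{x_k},
\qquad
\nu:=\sum_{k\ge1}p_k\,\delta_{y_k}.
\end{equation}
We identify \((x_m,y_n)\) with \((m,n)\), and call \(m\) its row and \(n\) its column. The hypothesis of the next lemma follows from \eqref{eq:pattern}. We isolate it for later use with \(\theta=0\).

\begin{lemma}[Paths from the extra point]\label{lem:path}
Suppose that \(\theta\ge0\) and that, for all \(m,n\ge1\),
\[
c(m,n)\ge-\theta2^{-\min\{m,n\}},\qquad c(n,n)\le\theta2^{-n},\qquad|c(0,m)-c(0,n)|\le2\theta.
\]
For the marginals \eqref{eq:marginals}, every cooling sequence, and every \(m\ge1\), we have
\begin{enumerate}
\item \(I_\Gamma(x_m,y)\ge C(x_m,y)-5\theta\) for all \(y\in\supp\nu\),
\item \(\liminf_n\eps_n\log P_{\eps_n}(0,m)\ge-5\theta\).
\end{enumerate}
\end{lemma}

\begin{proof}
Draw an arc \(i\to j\) when \(P^\star(i,j)>0\), and let \(A\) be the set of indices \(j\ge1\) that cannot be reached from \(0\). The columns in \(A\) receive mass only from rows in \(A\). Thus \(\sum_{j\in A}p_j\le\sum_{j\in A}(1-2^{-j})p_j\), and \(A\) is empty.

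Choose a path \(0=i_0\to i_1\to\dots\to i_k=m\) with distinct vertices. Each vertex belongs to at most two of its arcs, so
\[
\sum_{l=1}^{k-1}c(i_l,i_{l+1})\ge-2\theta,\qquad\sum_{l=1}^{j}c(i_l,i_l)\le\theta\quad(j\le k).
\]
For (i), use in \eqref{eq:rate} the point \((x_m,y)\) and the points \((i_{l-1},i_l)\in\Gamma\), \(1\le l\le k\). Rearrange them into \((x_0,y)\) and the points \((i_l,i_l)\), \(1\le l\le k\). By continuity, \(|C(x_0,y)-c(0,i_1)|\le2\theta\), so the total cost falls by at least \(C(x_m,y)-5\theta\).

For (ii), rearrange the points \((i_{l-1},i_l)\) into \((0,m)\) and the points \((i_l,i_l)\), \(1\le l<k\). The total cost rises by at most \(5\theta\), so \eqref{eq:cyc} yields
\[
\prod_{l=1}^kP_{\eps_n}(i_{l-1},i_l)\le e^{5\theta/\eps_n}P_{\eps_n}(0,m).
\]
Couplings of fixed purely atomic marginals form a compact set in total variation. Their weak convergence therefore implies convergence of the atoms, and the left-hand side has a positive limit.
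\end{proof}

In the setting of Lemma~\ref{lem:normal}, we define the test set
\[
E:=\{(x_m,y_n):m,n\ge1,\ c^0(m,n)=1\}.
\]
By Lemma~\ref{lem:path}(i), \(I_\Gamma\ge1-6\theta\) on the closure of each row of \(E\). If \((x_n)\) has no convergent subsequence, the union of these closures is \(\overline E\). Hence
\begin{equation}\label{eq:IE}
\inf_EI_\Gamma\ge\tfrac12,\qquad\text{and}\qquad\inf_{\overline E}I_\Gamma\ge\tfrac12\ \text{ if \((x_n)\) has no convergent subsequence}.
\end{equation}

\subsection{Mass estimates}

Let \(W(s):=\sum_{k:\,p_k\le s}p_k\) be the total weight of the atoms of size at most \(s\).

\begin{proposition}[Mass of the test set]\label{prop:mass}
Let \((p_k)\) be nonincreasing, and let \(0<\eps\le1\).
\begin{enumerate}
\item In case \textup{(M)}, \(P_\eps(E)\ge\frac14W\bigl(\frac14e^{-4/\eps}\bigr)\).
\item In case \textup{(H)}, \(P_\eps(E)>s\) for every \(s>0\) with \(W(s)>32s/\eps\).
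\end{enumerate}
\end{proposition}

\begin{proof}
In case (M), \eqref{eq:sup} applies with \(D=4\). If \(p_m\le\frac14e^{-4/\eps}\), then \(P_\eps(m,m)\le e^{4/\eps}p_m^2\le p_m/4\). Row \(m\) has mass at least \(p_m/2\), so it contributes at least \(p_m/4\) to \(P_\eps(E)\). This proves (i).

In case (H), suppose that \(P_\eps(E)\le s\). For each \(k\) with \(p_k\le s\), the marginal constraints give
\begin{equation}\label{eq:cut}
P_\eps\{m<k\le n\}=P_\eps\{n<k\le m\}+\sum_{j\ge k}2^{-j}p_j\le2s.
\end{equation}
From the tail \(\{k:p_k\le s\}\), cut consecutive finite intervals \(J_1<\dots<J_L\), each with \(p\)-weight in \([10s,11s]\), until the remaining weight is at most \(10s\). Then \(W(s)\le11sL+10s\). It suffices to prove \(L\le2/\eps\), since this gives \(W(s)\le32s/\eps\).

We may assume \(L\ge2\), and we read the indices of the intervals modulo \(L\). The columns in \(J_i\) receive mass at least \(10s\). At most \(2s\) comes from earlier rows, by \eqref{eq:cut}, and at most \(s\) from later rows, because such pairs lie in \(E\). Therefore
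\[
P_\eps(J_i\times J_i)\ge7s,\qquad P_\eps(J_i\times J_{i+1})\le2s\qquad(1\le i\le L),
\]
where the second bound uses \eqref{eq:cut} for \(i<L\), and \(J_L\times J_1\subset E\) for \(i=L\). For any \(m_i,n_i\in J_i\), it follows from \eqref{eq:pattern} that
\[
\sum_{i=1}^L\bigl[c(m_i,n_{i+1})-c(m_i,n_i)\bigr]\le1+3\theta\le2.
\]
Summing \eqref{eq:cyc} over all such choices, we obtain
\[
(7s)^L\le\prod_{i=1}^LP_\eps(J_i\times J_i)\le e^{2/\eps}\prod_{i=1}^LP_\eps(J_i\times J_{i+1})\le e^{2/\eps}(2s)^L.
\]
Since \(7/2>e\), we conclude that \(L\le2/\eps\).
\end{proof}

\begin{corollary}[Prescribed decay]\label{cor:decay}
For every modulus \(\omega\), the weights can be chosen so that \(P_\eps(E)\ge\eps\,\omega(\eps)\) for all small \(\eps\). If \(\omega\) is a Dini modulus, we can also ensure that every coupling has finite relative entropy.
\end{corollary}

\begin{proof}
Replacing \(\omega(t)\) by \(\max\{\omega(t),t\}\), we may assume \(\omega(t)\ge t\). We define a modulus \(\psi\) by
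\[
\psi\bigl(\tfrac14e^{-4/\eps}\bigr):=4\eps\,\omega(\eps)\quad\text{in case (M)},
\qquad
\psi(s):=33\,\omega(\sqrt s)\quad\text{in case (H)},
\]
where the first formula is used for \(\eps\le1\) and extended by a constant. A change of variables shows that \(\psi\) is a Dini modulus if \(\omega\) is. Lemma~\ref{lem:weights} provides nonincreasing weights with \(W\ge\psi\) near zero, and with \(\sum_kp_k\log(1/p_k)<\infty\) in the Dini case. This sum bounds the relative entropy of every coupling, whose density on column \(k\) is at most \(1/p_k\).

In case (M), the mass bound is Proposition~\ref{prop:mass}(i). In case (H), take \(s:=\eps\,\omega(\eps)\ge\eps^2\). For small \(\eps\), we have \(W(s)\ge33\,\omega(\eps)=33s/\eps\), so Proposition~\ref{prop:mass}(ii) applies.
\end{proof}

\subsection{Proofs of the results for bounded costs}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
If (i) holds, take \(F:=\overline E\) and combine Lemma~\ref{lem:normal}, \eqref{eq:IE}, and Corollary~\ref{cor:decay}. If (ii) holds, Proposition~\ref{prop:integral}(i) bounds \(\omega(\eps)/\eps\) by a constant multiple of \(S(\eps)/\eps^2\) near zero. This is integrable by Proposition~\ref{prop:integral}(ii).
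\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
By Theorem~\ref{thm:positive}, (i) implies (ii) and (iv). Clearly (ii) implies (iii). We now assume that (i) fails, and disprove (iii) and (iv).

Fix \(\theta\) as in Lemma~\ref{lem:normal}, and apply Corollary~\ref{cor:decay} with \(\omega(t)=t\). Then \(P_\eps\) converges, and \(P_\eps(E)\ge\eps^2\) for small \(\eps\). We claim that some closed set \(F\) satisfies
\begin{equation}\label{eq:failure}
\inf_FI_\Gamma\ge\tfrac12,\qquad\liminf_{\eps\downarrow0}\eps\log P_\eps(F)\ge-10\theta.
\end{equation}
If \((x_n)\) has no convergent subsequence, we take \(F:=\overline E\). Otherwise, we are in case (H), and \((y_n)\) has no convergent subsequence. Every subset of \(E\) with finite columns is then closed, and we shall find such a subset with enough mass.

For \(j,n\ge1\) and \(m>\max\{j,n\}\), \eqref{eq:cyc} and \eqref{eq:pattern} give
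\[
P_\eps(m,n)P_\eps(0,j)\le e^{4\theta/\eps}P_\eps(m,j)P_\eps(0,n).
\]
We sum over \(n<m\), and then over \(j<m\le M\), to obtain
\begin{equation}\label{eq:move}
\sum_{j<m\le M}P_\eps(m,j)\ge e^{-4\theta/\eps}P_\eps(0,j)\,P_\eps\bigl(E\cap\{j<m\le M\}\bigr).
\end{equation}
The set \(E\cap\{m\le j\}\) is finite, so its mass is exponentially small by \eqref{eq:IE} and the compact-set bound. Together with Lemma~\ref{lem:path}(ii), this lets us choose \(t_j\downarrow0\) such that, for \(\eps\le t_j\),
\[
P_\eps(0,j)\ge e^{-6\theta/\eps},\qquad P_\eps\bigl(E\cap\{m>j\}\bigr)\ge\tfrac34\eps^2.
\]
Choose \(M_j>j\) with \(\mu\{x_m:m>M_j\}\le t_{j+1}^2/4\), and set
\[
F:=\{(x_m,y_j):j\ge1,\ j<m\le M_j\}\subset E.
\]
For \(t_{j+1}\le\eps\le t_j\), \eqref{eq:move} gives \(P_\eps(F)\ge\frac12\eps^2e^{-10\theta/\eps}\). This proves \eqref{eq:failure}.

Given \(\kappa>0\), the choice \(\theta<\kappa/20\) in \eqref{eq:failure} disproves (iii). Finally, suppose that a full LDP with rate \(I\) holds along some \(\eps_n\downarrow0\). By the local form of the BGN bound \cite[Lem.~4.1 and Eq.~(4.5)]{BGN}, every point with \(I_\Gamma\ge1/2\) has an open neighbourhood \(U\) with \(\limsup_{\eps\downarrow0}\eps\log P_\eps(U)\le-1/4\). The LDP lower bound then forces \(I\ge1/4\) on \(F\). The LDP upper bound on \(F\) now contradicts \eqref{eq:failure}, because \(10\theta<1/4\). Hence (iv) fails.
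\end{proof}

\begin{corollary}[Two families of costs]\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Let \(X=Y\) be a bounded complete separable metric space with metric \(d\), and let \(C=d^r\) with \(r>0\). The conditions of Theorem~\ref{thm:char} hold if and only if \(X\) is compact.
\item Let \(X=Y=\R^d\) and \(C(x,y)=\varphi(x-y)\), where \(\varphi\ge0\) is continuous and has a finite limit \(\varphi_\infty\) at infinity. The conditions hold if and only if \(\varphi\ge\varphi_\infty\) everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
A compact space contains no separated sequence. If \(X\) in (i) is not compact, it contains points with \(\inf_{m\ne n}d(x_m,x_n)>0\), and \((x_n,x_n)\) is separated.

In (ii), if \(\varphi(a)<\varphi_\infty\), then \((nv+a,nv)\) is separated for large \(|v|\). Conversely, given a separated sequence, pass to a subsequence along which both coordinates converge in \(\R^d\cup\{\infty\}\) and the limits \eqref{eq:limits} exist. At least one coordinate tends to infinity, so \(\alpha=\gamma=\varphi_\infty\). Separation gives \(\beta<\varphi_\infty\), so \(\varphi\) takes a value below \(\varphi_\infty\).
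\end{proof}

\section{Costs with finitely many values}\label{sec:tri}

We now prove Theorem~\ref{thm:tri}. Let \(\ell\) be the number of values of \(C\). It suffices to prove the upper bounds along a subsequence of an arbitrary cooling sequence, since we may start from one that attains the relevant upper limit. We discard the points of zero marginal mass. All almost-everywhere statements then hold pointwise, \(P_n\to P^\star\) pointwise, and \(\Gamma=\{P^\star>0\}\) projects onto \(X\) and onto \(Y\).

By cyclical monotonicity, \(\Delta\ge0\) on \(\Gamma\times\Gamma\). For a finite set \(Z\subset\Gamma\), put
\[
\Gamma(Z):=\{z\in\Gamma:\Delta(z,z_0)>0\text{ for all }z_0\in Z\}.
\]

\begin{lemma}[Structure of the support]\label{lem:structure}
If there is no separated sequence, then \(\Gamma(Z)\) is empty for some finite \(Z\subset\Gamma\). If there is no wide sequence, then there are a finite \(Z\subset\Gamma\) and \(k\ge2\) such that \(\Gamma(Z)\) contains no matching of size \(k\).
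\end{lemma}

\begin{proof}
Otherwise, we can successively choose points, respectively matchings of sizes \(2,3,\dots\), in \(\Gamma(Z)\), where \(Z\) consists of all points chosen before. Any two chosen points have positive cross-difference. As \(\Delta\) takes finitely many values, we obtain a separated, respectively wide, sequence.
\end{proof}

\subsection{Exponential decay}

\begin{proof}[Proof of Theorem~\ref{thm:tri}\textup{(i)}]
Take \(R\) as in the proof of Theorem~\ref{thm:positive}, and a finite \(Z\) with \(\Gamma(Z)=\emptyset\). Every \((x,y)\in\Gamma\) has zero cross-difference with some \((x_0,y_0)\in Z\). Since \(R\ge0\) and \(R=0\) on \(\Gamma\), this means that \(R(x,y_0)=R(x_0,y)=0\), that is,
\[
f(x)=C(x,y_0)-g(y_0),\qquad g(y)=C(x_0,y)-f(x_0).
\]
Thus \(f\), \(g\), and \(R\) take finitely many values. Choose \(r>0\) such that \(R\) has no value in \((0,r)\). By \eqref{eq:SR} and \eqref{eq:uniform}, we have \(S(\eps_n)\le\|R\|_\infty e^{-(r-\eta_n)/\eps_n}\) for large \(n\).
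\end{proof}

\subsection{The intermediate case}

\begin{proof}[Proof of Theorem~\ref{thm:tri}\textup{(ii)}]
The lower bounds follow from Corollary~\ref{cor:decay}, applied to a multiple of \(\omega\), together with \eqref{eq:IE} and Proposition~\ref{prop:integral}(i). It remains to prove \(S(\eps_n)=o(\eps_n)\).

\smallskip
\emph{Step 1: the excess cost as an expectation.}
For \(z=(x,y)\) and \(z'=(x',y')\) in \(\Gamma\), define
\[
Q_n(z,z'):=\rho_n(x,y')P^\star(z)P^\star(z'),\qquad
\Xi_n(z,z'):=\log\frac{\sqrt{\rho_n(z)\rho_n(z')}}{\rho_n(x,y')}.
\]
Both marginals of \(Q_n\) equal \(P^\star\), and the law of \((x,y')\) under \(Q_n\) is \(P_n\). With the bounded function \(h_n(z):=(f_n(x)-g_n(y))/(2\eps_n)\), formula \eqref{eq:density} gives
\begin{equation}\label{eq:Xi}
\Xi_n(z,z')=h_n(z')-h_n(z)+\frac{C(x,y')-\frac12C(z)-\frac12C(z')}{\eps_n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
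\frac{S(\eps_n)}{\eps_n}=\int\Xi_n\,dQ_n.
\end{equation}
Note also that \(Q_n=e^{-\Xi_n}\,\lambda_n\otimes\lambda_n\), where \(\lambda_n:=\sqrt{\rho_n}\,P^\star\) is a finite measure on \(\Gamma\).

\smallskip
\emph{Step 2: a square-sum bound.}
Let \(H_i:=\{z\in\Gamma:i\le h_n(z)<i+1\}\). We claim that
\begin{equation}\label{eq:square}
\sum_{i\in\mathbb Z}\lambda_n(H_i)^2\le K,
\end{equation}
with \(K\) independent of \(n\). Take \(Z\) and \(k\) from Lemma~\ref{lem:structure}. If \(z\in\Gamma\setminus\Gamma(Z)\), then \(\Delta(z,z_0)=0\) for some \(z_0=(x_0,y_0)\in Z\), and
\[
\rho_n(z)\rho_n(z_0)=\rho_n(x,y_0)\rho_n(x_0,y)\le\frac1{\nu(y_0)\mu(x_0)}.
\]
Thus \(\rho_n(z)\le1/P_n(z_0)\). As \(P_n(z_0)\to P^\star(z_0)>0\), the mass \(\lambda_n(\Gamma\setminus\Gamma(Z))\) is bounded in \(n\).

On \(\Gamma(Z)\), we use a sampling argument of Tur\'an type. Fix a value \(c\) of the cost, and suppose that \(A_i:=H_i\cap\Gamma(Z)\cap\{C=c\}\) is nonempty. Any list of \(k\) points of \(A_i\) has two entries \(z,z'\) with \(C(x,y')\le c\), for otherwise the points would be distinct and form a matching. Sample the list independently from \(\lambda_n|_{A_i}/\lambda_n(A_i)\). A union bound over ordered pairs of entries shows that
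\[
(\lambda_n\otimes\lambda_n)\{(z,z')\in A_i^2:C(x,y')\le c\}\ge k^{-2}\lambda_n(A_i)^2.
\]
On this set, \(\Xi_n\le1\) by \eqref{eq:Xi}. Hence
\[
\lambda_n(A_i)^2\le ek^2\,Q_n(A_i\times A_i)\le ek^2\,P^\star(A_i),
\]
and so \(\sum_i\lambda_n(A_i)^2\le ek^2\). There are only \(\ell\) choices of \(c\), so Minkowski's inequality gives \eqref{eq:square}.

\smallskip
\emph{Step 3: an exponential tail.}
If \(h_n(z')-h_n(z)\) lies in a given interval of length one, with \(z\in H_i\) and \(z'\in H_{i'}\), then \(i'-i\) takes one of at most three values. By \eqref{eq:square} and the Cauchy--Schwarz inequality, this event has \(\lambda_n\otimes\lambda_n\)-measure at most \(3K\). The last term of \eqref{eq:Xi} takes at most \(\ell^3\) values. Therefore
\begin{equation}\label{eq:tail}
Q_n\{j\le\Xi_n<j+1\}\le3K\ell^3e^{-j}\qquad(j\ge0).
\end{equation}

\smallskip
\emph{Step 4: passage to the limit.}
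Define \(Q^\star\) and \(\Xi^\star\) as in Step 1, with \(\rho^\star:=dP^\star/d\Lambda\) in place of \(\rho_n\). Then \(Q^\star\) is a probability measure with both marginals equal to \(P^\star\), and \((x,y')\in\Gamma\) on its support. We have \(Q_n\to Q^\star\) pointwise, hence in total variation, and \(\Xi_n\to\Xi^\star\) on the support of \(Q^\star\). The laws of \(\Xi_n\) under \(Q_n\) thus converge weakly to the law of \(\Xi^\star\) under \(Q^\star\). By \eqref{eq:tail}, the positive parts are uniformly integrable. Fatou's lemma for the negative parts and \eqref{eq:mean} give
\begin{equation}\label{eq:fatou}
\limsup_{n\to\infty}\frac{S(\eps_n)}{\eps_n}\le\int\Xi^\star_+\,dQ^\star-\int\Xi^\star_-\,dQ^\star,
\qquad\int\Xi^\star_+\,dQ^\star<\infty.
\end{equation}

Regard \(\Gamma\) as a bipartite graph. By cyclical monotonicity, the two alternating halves of any cycle have equal total cost. Passing to the limit in \eqref{eq:cyc}, we see that the alternating sum of \(\log\rho^\star\) around the cycle vanishes. Solving along a spanning forest, we can therefore write \(\log\rho^\star(x,y)=u(x)+v(y)\) on \(\Gamma\). With \(h(z):=(u(x)-v(y))/2\), it follows that \(\Xi^\star=h(z')-h(z)\) \(Q^\star\)-a.e.

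The function \(h\) need not be integrable, so let \(h^T\) be its truncation to \([-T,T]\). Since the marginals of \(Q^\star\) agree, the positive and negative parts of \(h^T(z')-h^T(z)\) have equal integrals. They increase to \(\Xi^\star_+\) and \(\Xi^\star_-\) as \(T\to\infty\). By monotone convergence, the difference in \eqref{eq:fatou} is zero.
\end{proof}

\subsection{Arbitrarily slow decay}

\begin{proof}[Proof of Theorem~\ref{thm:tri}\textup{(iii)}]
We first find disjoint matchings \(Z_0,Z_1,\dots\) in the wide sequence, with \(|Z_k|\to\infty\), and constants \(\alpha,\beta,\gamma\) such that
\begin{equation}\label{eq:blocks}
C(z)=\beta,\qquad C(x,y')=\alpha,\qquad C(x',y)=\gamma\qquad(z\in Z_j,\ z'\in Z_k,\ j<k).
\end{equation}
Call \((C(x,y'),C(x',y))\) the colour of \((z,z')\). There are at most \(\ell^2\) colours. Apply the pigeonhole principle inside a sufficiently large matching to choose \(Z_k\), of size at least \(k+1\) and disjoint from the earlier blocks, so that for each \(z\) in an earlier block the colour of \((z,z')\) does not depend on \(z'\in Z_k\). By a diagonal extraction of blocks, we can arrange that this colour does not depend on \(k\) either, and is a function of \(z\) alone. Shrink each block by a factor of at most \(\ell^2\) to make this function constant on it. Finally, keep infinitely many blocks with the same colour and the same value of \(C(z)\). This gives \eqref{eq:blocks}.

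Cyclical monotonicity for points from \(k\) different blocks gives \((k-1)\alpha+\gamma\ge k\beta\) and \((k-1)\gamma+\alpha\ge k\beta\). Hence \(\alpha,\gamma\ge\beta\), while separation gives \(\alpha+\gamma>2\beta\). After a normalisation, we may assume that \(\beta=0\), that \(\gamma>0\), and that all positive values of \(C\) are at least one.

Let \(D:=\sup\Delta\) and \(w_k:=3\cdot4^{-k}\) for \(k\ge1\). Choose \(t_k\downarrow0\) with \(\omega(t_k)\le w_k/12\). By discarding blocks, we may assume \(|Z_k|\ge12e^{D/t_{k+1}}\) for \(k\ge1\). Let \(x_0\) be the first coordinate of a point of \(Z_0\), and enumerate \(Z_1,Z_2,\dots\) in order as \((x_n,y_n)_{n\ge1}\). We use the marginals \eqref{eq:marginals}, with \(p_n:=w_k/|Z_k|\) on block \(k\). Lemma~\ref{lem:path} applies with \(\theta=0\). Along every cooling sequence, it gives \(I_\Gamma\ge1\) on
\[
F:=\{(x_m,y_n):m,n\ge1,\ C(x_m,y_n)>0\}.
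\]

Let \(t_{k+1}\le\eps\le t_k\). The rows of block \(k\) have total mass at least \(w_k/2\). Any part of this mass outside \(F\) lies on the diagonal or in the columns of later blocks. Those columns have total mass \(w_k/3\). By \eqref{eq:sup}, the diagonal of block \(k\) has mass at most \(e^{D/\eps}w_k^2/|Z_k|\le w_k/12\). With Proposition~\ref{prop:integral}(i), we conclude that
\[
S(\eps)\ge P_\eps(F)\ge w_k\Bigl(\frac12-\frac13-\frac1{12}\Bigr)=\frac{w_k}{12}\ge\omega(\eps).\qedhere
\]
\end{proof}

\appendix

\section{An unbounded cost with a separated sequence}\label{app:unbounded}

\begin{proposition}[Boundedness cannot be dropped]
On \(X=Y=\{1,2,\dots\}\), let \(C(n,n):=0\) and \(C(m,n):=3^{2^m3^n}\) for \(m\ne n\). The diagonal is a separated sequence, but \eqref{eq:bound} holds for all marginals of finite entropic value, all cooling sequences, and all sets \(F\).
\end{proposition}

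\begin{proof}
The first assertion is immediate. For the second, orient an edge \((x,y)\) of the complete bipartite graph forwards, from \(x\) to \(y\), if \(P_\eps(x,y)>P^\star(x,y)\), and backwards if the opposite strict inequality holds. Since the marginals agree, the weights \(|P_\eps-P^\star|\) form a circulation of finite total mass. Such a circulation is a nonnegative combination of directed simple cycles. Indeed, subtract the cycles one at a time, each with maximal weight. The remainder is a finite circulation without cycles. It vanishes, because otherwise it would define a stationary Markov chain with no recurrent state.

Consider a directed simple cycle whose largest index is \(N\), and let \(G\) be its forward cost minus its backward cost. The backward edges lie in \(\Gamma\), so \(G\ge0\). The cycle contains an off-diagonal edge at a vertex of index \(N\), and its nonzero costs are distinct powers of three. Hence \(G\ge\frac123^{2^N}\). There are at most \(N\) forward edges, and by \eqref{eq:cyc}, the product of their \(P_\eps\)-masses is at most \(e^{-G/\eps}\). The weight of the cycle is therefore at most \(e^{-G/(N\eps)}\). There are at most \((2N+1)^{2N}\) such cycles, so
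\[
P_\eps\bigl(\Gamma^c\setminus\{1,\dots,M\}^2\bigr)\le\sum_{N>M}N(2N+1)^{2N}\exp\Bigl(-\frac{3^{2^N}}{2N\eps}\Bigr)\le e^{-M/\eps}
\]
for all large \(M\) and all \(\eps\le1\). If \(F\) meets \(\Gamma\), then \(\inf_FI_\Gamma=0\) and \eqref{eq:bound} is trivial. Otherwise, we combine this estimate with the compact-set bound on \(F\cap\{1,\dots,M\}^2\), and let \(M\to\infty\).
\end{proof}

\section{Proof of Lemma~\ref{lem:potentials}}\label{app:potentials}

We follow the method of \cite[Lem.~2.3, 2.5, and 2.6]{NW}, with medians in place of means, so that \(C\) need not be \(\Lambda\)-integrable.

\begin{proof}
Choose the additive constant so that \(f_n\) has median zero. For \(0<\delta<1/6\), take compact sets \(K\subset X\) and \(L\subset Y\) of measure at least \(1-\delta\), and put
\[
\tilde f_n(x):=-\eps_n\log\int_Le^{(g_n(y)-C(x,y))/\eps_n}\,\nu(dy),\qquad x\in K.
\]
These functions are finite and satisfy \(|\tilde f_n(x)-\tilde f_n(x')|\le\max_{y\in L}|C(x,y)-C(x',y)|\). Moreover, \(\tilde f_n(x)-f_n(x)=-\eps_n\log P_n(L\mid x)\) a.e. By Markov's inequality, this difference lies in \([0,\eps_n\log2]\) on a subset of \(K\) of measure at least \(1-3\delta>1/2\). That subset meets both \(\{f_n\le0\}\) and \(\{f_n\ge0\}\). Thus \((\tilde f_n)\) is uniformly bounded and equicontinuous. The Arzel\`a--Ascoli theorem and a diagonal argument in \(\delta\) give a subsequence of \((f_n)\) that is Cauchy in measure. The same argument applies to \(g_n-a_n\), where \(a_n\) is a median of \(g_n\).

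For \(t>0\), formula \eqref{eq:density} yields
\begin{equation}\label{eq:twotails}
P_n\{R_n\ge t\}\le e^{-t/\eps_n},\qquad\Lambda\{R_n\le-t\}\le e^{-t/\eps_n}.
\end{equation}
The laws of \(R_n+a_n\) are tight under both \(P_n\) and \(\Lambda\), because the marginals are fixed and \(C\) is bounded on compact sets. By \eqref{eq:twotails}, \((a_n)\) is bounded. Along a further subsequence, \(f_n\to f\) and \(g_n\to g\) in measure. Using \eqref{eq:twotails} again, we find that \(R\ge0\) \(\Lambda\)-a.e.\ and that \(P_n\{R>t\}\to0\) for every \(t>0\).

By the theorems of Lusin and Tietze, \(R\) agrees with a continuous function outside a set whose mass is arbitrarily small under all couplings simultaneously. The portmanteau theorem then gives \(P^\star\{R>t\}=0\). Lusin's theorem also provides compact sets \(K_i=\supp(\mu|_{K_i})\), with union \(X_0\) of full measure, such that each \(f|_{K_i}\) is continuous. Define \(L_j\) and \(Y_0\) in the same way for \(g\). By continuity, \(R\ge0\) at every point of \(K_i\times L_j\), and hence on \(X_0\times Y_0\).

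It follows that \(\Gamma_0:=\Gamma\cap(X_0\times Y_0)\cap\{R=0\}\) has full \(P^\star\)-measure, so it is dense in \(\Gamma\). Since \(C\) is continuous, we may restrict the supremum in \eqref{eq:rate} to points of \(\Gamma_0\). The sum in \eqref{eq:rate} does not change when \(C\) is replaced by \(R\). For \((x_1,y_1)\in X_0\times Y_0\), it is then at most \(R(x_1,y_1)\).

Finally, the marginal constraints give \(f_n(x)=-\eps_n\log\int e^{(g_n(y)-C(x,y))/\eps_n}\,\nu(dy)\) a.e., and similarly for \(g_n\). If \(C\) is bounded, the essential oscillations of \(f_n\) and \(g_n\), and hence those of \(f\) and \(g\), are at most the oscillation of \(C\).
\end{proof}

\section{Choice of the weights}\label{app:weights}

\begin{lemma}[Weights with a prescribed tail]\label{lem:weights}
For every modulus \(\psi\), there are nonincreasing positive weights \((p_k)_{k\ge1}\) with sum one such that \(W(s)\ge\psi(s)\) for all small \(s\). If \(\psi\) is a Dini modulus, they can be chosen with \(\sum_kp_k\log(1/p_k)<\infty\).
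\end{lemma}

\begin{proof}
For each \(j\ge j_0\), take \(1+\lceil2^j(\psi(2^{1-j})-\psi(2^{-j}))\rceil\) weights equal to \(2^{-j}\). The weights of size at most \(2^{-j}\) have sum between \(\psi(2^{1-j})\) and \(\psi(2^{1-j})+2^{2-j}\). Choose \(j_0\ge2\) so that the total is at most \(1/2\), and add one weight to bring it to one. For \(s<2^{1-j_0}\), we then have
\[
\psi(s)\le W(s)\le\psi(2s)+4s.
\]
The last assertion follows from \(\sum_kp_k\log(1/p_k)=\int_0^1W(s)\,ds/s\).
\end{proof}

\end{document}
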